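# The information cost of retaining a backbone in Markov $k$-tree approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimal Markov network with $k$-tree topology can be found in polynomial time if it is required to retain a designated Hamiltonian path or bounded-degree spanning tree, called a backbone. The network found is optimal only among those that retain the backbone. It is natural to ask how much information the requirement can cost, and whether a larger tree-width recovers the loss.

This paper compares the best $K$-tree retaining a backbone with the best unconstrained $k$-tree, in the worst case over distributions on $n$ variables. For a Hamiltonian path, the fraction of information kept is $\Theta(1/n)$ when $\max\{k,2\}\le K\le 2k$. It is $n^{-1+2^{-k}}$, up to a polylogarithmic factor, when $2k+1\le K\le 3k+1$, and it is $\Theta(n^{-k/(k+1)})$ for every fixed $K\ge 3k+2$. For bounded-degree spanning trees the exponent tends to $-k/(k+1)$ as $K$ grows, but there are trees of maximum degree four for which no fixed $K$ attains it.

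**Keywords**: Markov network, KL divergence, mutual information, $k$-tree, tree-width, retained spanning graph, ordered matching, Erdős–Szekeres theorem

## 1 Introduction

A joint distribution of many random variables is usually approximated by a model with a sparse dependency graph. Chow and Liu [1] showed that the best tree for this purpose is a maximum spanning tree under mutual information. A tree cannot express an interaction among three or more variables, which leads to networks of tree-width $k$ and to the maximum spanning $k$-tree problem. For fixed $k\ge2$ this problem is NP-hard, although its optimum can be approximated within a factor depending only on $k$ [2, 3].

Exact optimization becomes possible when the $k$-tree must contain a suitable spanning subgraph, or *backbone*. Hamiltonian path backbones were introduced to model biomolecular sequences [4, 5]. Dastjerdi and Cai [6] treat the general $\beta$-retaining problem, and in particular bounded-degree spanning trees. These works study the time needed to find the best network that retains the backbone. They leave aside how that network compares with the best unconstrained one. The related tree-diet problem [7] removes interactions from an RNA structure to lower its tree-width, and has also been studied algorithmically.

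In this paper, we make that comparison. We allow the retaining network a width $K\ge k$, so that it has extra room for the backbone. For a Hamiltonian path, the worst-case fraction of information kept is as follows.

| Width of the retaining network | Fraction of the best $k$-tree's information |
|---|---|
| $\max\{k,2\}\le K\le 2k$ | $\Theta(n^{-1})$ |
| $2k+1\le K\le 3k+1$ | $n^{-1+2^{-k}}$, up to a polylogarithmic factor |
| $K\ge 3k+2$ | $\Theta(n^{-1+1/(k+1)})$ |

For $k\ge2$, the exponent therefore changes at exactly two widths. For the $3$-trees used in biomolecular modeling [5], it is $-1$ for widths $3$ to $6$, $-7/8$ for widths $7$ to $10$, and $-3/4$ from width $11$ on. Spanning trees behave differently: their worst-case exponent approaches that of the last row but never reaches it. None of these bounds uses a complexity assumption.

The question reduces to an Erdős–Szekeres problem. Given $m$ disjoint $r$-sets on a path, where $r=k+1$, how many can be made into cliques without the tree-width exceeding $K$? The closest earlier work seeks subfamilies in which all pairs interleave in the same way. That problem was introduced by Dudek, Grytczuk and Ruciński [8]. Its answer is $\Theta(m^{1/(2^r-1)})$, by a construction of Anastos, Jin, Kwan and Sudakov [9] and a matching bound of Sauermann and Zakharov [10]. For tree-width we obtain the larger exponents $1/2^{r-1}$ and $1/r$, determine the widths at which they appear, and prove them optimal.

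Our last result is related to the theorem of Budzinski and Sénizergues [11] that two random binary trees with $m$ leaves typically agree on at most $m^{1/2-\varepsilon}$ leaves. We use their idea of a loss that accumulates over scales, with bounded tree-width in place of exact agreement.

## 2 Preliminaries

Throughout, $k\ge1$ and $K\ge\max\{k,2\}$ are fixed, $r=k+1$, and $n>K$. Implied constants may depend on $k$ and $K$. Logarithms are to base two unless a base is shown.

### 2.1 $k$-tree and tree-width

A *$k$-tree* is built from a $k$-clique by repeatedly adding a vertex adjacent to an existing $k$-clique. List the vertices in order of creation, starting with the initial clique in any order. The *precursor set* $\pi(v)$ consists of the earlier neighbors of $v$.

A *tree-decomposition* of a graph assigns a set of vertices, called a *bag*, to each node of a tree. Every edge must lie in a bag, and the nodes whose bags contain a given vertex must form a nonempty subtree. The *width* is the largest bag size minus one. The *tree-width* $\mathrm{tw}$ is the least possible width, and the *path-width* $\mathrm{pw}$ is the least possible width when the tree is a path.

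We use the following standard facts [12].

- Neither parameter increases when passing to a minor.
- Every clique lies in a bag.
- The intersection of two adjacent bags separates the vertices on the two sides of that tree edge.
- A graph on more than $K$ vertices has tree-width at most $K$ if and only if it is a spanning subgraph of a $K$-tree.

A tree with nonnegative node weights has a *centroid*, a node whose removal leaves components with at most half of the total weight each.

### 2.2 Markov $k$-tree and mutual information

Let $P$ be a distribution of $n$ finite-valued random variables, which we identify with vertices. Let $P_0$ be the product of its marginals. For a spanning $k$-tree or $K$-tree $G$, put
$$P_G=\prod_X P(X\mid\pi(X)),\qquad I_P(G)=\sum_X I(X;\pi(X)).$$
Then
$$D_{KL}(P\,\|\,P_G)=D_{KL}(P\,\|\,P_0)-I_P(G).\tag{1}$$
Thus $I_P(G)$ is the information captured by $G$, and it is the objective maximized in [5, 6]. Moreover, $P_G$ minimizes $D_{KL}(P\,\|\,Q)$ among all distributions $Q$ that are products of nonnegative functions on the cliques of $G$ [3, 13].

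## 3 Approximation with a retained backbone

**Definition 1.** For a tree $B$ on $n$ vertices, the *retention ratio* is
$$\rho_{k,K}(B)=\inf_P\ \frac{\max\{I_P(G): G\text{ is a spanning }K\text{-tree containing }B\}}{\max\{I_P(G): G\text{ is a spanning }k\text{-tree}\}},$$
where $P$ ranges over the distributions with a positive denominator.

We first express this ratio in graph-theoretic terms.

**Definition 2.** A *block* is a nonempty set of at most $r$ vertices. A *matching* is a family of pairwise disjoint blocks of size exactly $r$. For a family $F$ of blocks, $B+F$ is obtained from $B$ by making every block a clique. The family *fits* if $\mathrm{tw}(B+F)\le K$.

**Proposition 1.**

(1) *Let $0\le\alpha\le1/2$. If, for every $s\ge1$, every family of $s$ blocks has a fitting subfamily of size at least $cs^\alpha$, then $\rho_{k,K}(B)\ge(c/2)\,n^{\alpha-1}$.*

(2) *If some matching of $m$ blocks has no fitting subfamily of size greater than $t$, then $\rho_{k,K}(B)\le t/m$.*

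**Proof:** (1) Fix $P$ and an optimal $k$-tree with precursor sets $\pi(X)$. Give the block $\{X\}\cup\pi(X)$ the weight $w_X=I(X;\pi(X))\ge0$. Suppose the blocks of the variables in a set $U$ fit, and let $G$ be a $K$-tree containing them and $B$. The distribution
$$Q=\prod_{X\in U}P(X\mid\pi(X))\prod_{X\notin U}P(X)$$
factorizes over the cliques of $G$, and $D_{KL}(P\,\|\,Q)=D_{KL}(P\,\|\,P_0)-\sum_{X\in U}w_X$. Hence $I_P(G)\ge\sum_{X\in U}w_X$.

Sort the weights as $w_1\ge\dots\ge w_n$, and let $A$ be the numerator in Definition 1. The hypothesis, applied to the $s$ heaviest blocks, gives $A\ge cs^\alpha w_s$. Therefore
$$\sum_s w_s\le\frac Ac\sum_{s=1}^n s^{-\alpha}\le\frac{2A}{c}\,n^{1-\alpha}.$$

(2) We use parity interactions, as in [3]. Let $P$ be uniform on the binary vectors that have even sum on every block of the matching. For any $G$, the term $I(X;\pi(X))$ is $1$ if $X$ belongs to a block whose other vertices all lie in $\pi(X)$, and is $0$ otherwise. So $I_P(G)$ counts the blocks that are cliques of $G$. Some $k$-tree contains all $m$ blocks, while a $K$-tree containing $B$ contains at most $t$. $\square$

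**Proposition 2.**

(1) *To find large fitting subfamilies on all paths, it suffices to treat matchings on paths. For all trees, it suffices to treat matchings on trees of maximum degree three.*

(2) *On a path, whether a matching fits depends only on the relative order of its vertices. In particular, a single block fits.*

(3) *A graph of tree-width at most $K$ with given disjoint cliques has a decomposition of width at most $K$, on a tree of maximum degree three, in which each given clique lies in the bag of its own leaf.*

**Proof:** (1) Replace each vertex by a long path. Attach its former edges to distinct vertices of that path, using the two ends if $B$ is a path. Replace each block by $r$ private copies of its vertices, with each of its vertices represented at least once. For every subfamily, contracting the long paths recovers the original graph.

(2) Vertices outside the blocks can be contracted away. They can be restored using bags of size three, since they form paths attached at one vertex or between two adjacent vertices. A single block reduces to a clique of tree-width $k$.

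(3) Attach a new leaf for each clique, and replace nodes of high degree by trees of identical bags. $\square$

When the cliques in (3) are blocks, we call their leaves *block leaves*.

## 4 Hamiltonian path-retaining $K$-trees

In this section $B$ is a path, with vertices ordered from left to right.

### 4.1 Width at most $2k$

**Lemma 1.** *Let $K\le2r-2$. Every fitting subfamily of the matching*
$$e_x=\{x,\ x+m,\ \dots,\ x+(r-1)m\},\qquad 1\le x\le m,$$
*has fewer than $4r^2$ blocks.*

**Proof:** Let $F$ fit. Take a decomposition of $B+F$ with bags of size at most $2r-1$, none contained in an adjacent bag. Adjacent bags then share at most $2r-2$ vertices. Every branch at a node contains a vertex outside that node's bag, and deleting the bag leaves at most $2r$ pieces of the path. So every node has degree at most $2r$. This is the bounded-branching observation of [5, 6].

Assign each block to a node whose bag contains it. No node receives two blocks. For $x<y$, the vertices of $e_x$ and $e_y$ alternate along the path, so these blocks are joined by $2r-1$ subpaths with disjoint interiors.

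Suppose a tree edge had at least $2r-1$ blocks on each side. Each side would contain a block avoiding the intersection of the two bags. Those two blocks would be separated by at most $2r-2$ vertices, which is impossible. Thus every branch at a centroid has at most $2r-2$ blocks, and $|F|\le1+2r(2r-2)<4r^2$. $\square$

### 4.2 Width from $2k+1$ to $3k+1$

**Lemma 2.** *Let $K\ge2r-1$. Every matching of $m$ blocks has a fitting subfamily of size at least $2^{-\binom r2}m^{1/2^{k}}$.*

**Proof:** Write each block as $x_1<\dots<x_r$. Sort the blocks by $x_1$ and apply the Erdős–Szekeres theorem [14] to each of the other $k$ coordinates. This gives at least $m^{1/2^k}$ blocks $e_t=\{x_1(t),\dots,x_r(t)\}$ such that every $x_i(t)$ is monotone in $t$.

*Thinning.* For each pair $a<b$ we arrange the following property, discarding at most half of the blocks:

$(*)$ Intersection is a transitive relation on the intervals $J_t=[x_a(t),x_b(t)]$.

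If $x_a$ and $x_b$ move in opposite directions, the intervals are nested and $(*)$ holds. Otherwise their left and right ends have the same order. Repeatedly form a group from the leftmost ungrouped interval and all ungrouped intervals that begin before it ends. The intervals of a group have a common point. Every interval of group $g$ ends before the first interval of group $g+1$ ends, and every interval of a group numbered at least $g+2$ begins after that. Keeping either the odd or the even groups gives $(*)$. Further deletions preserve it.

Renumber the surviving blocks and reduce the path to their vertices. Call $t$ the *time* of the vertices of $e_t$.

*Segments.* Fix $t$. Between $x_i(t)$ and $x_{i+1}(t)$, all vertices of the form $x_a(u)$ with $a\le i$ precede all vertices of the form $x_b(s)$ with $b>i$. Otherwise we would have
$$x_i(t)<x_b(s)<x_a(u)<x_{i+1}(t).$$
For this pair $a,b$, the intervals $J_s$ and $J_u$ would be disjoint and would both meet $J_t$, contrary to $(*)$.

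We can therefore divide the path into $r$ segments, the $i$-th containing $x_i(t)$, with the following property. In the $i$-th segment, a vertex $x_c(s)$ to the left of $x_i(t)$ has $c\ge i$, so $x_i(s)<x_i(t)$. A vertex $x_c(s)$ to the right has $c\le i$, so $x_i(s)>x_i(t)$. By monotonicity, all times on one side of $x_i(t)$ are less than $t$, and all times on the other side are greater.

*Decomposition.* Subdivide each path edge whose ends have different times by a new vertex, called a *token*. Let $C_t$ be the set of tokens on edges from a time at most $t$ to a time greater than $t$, with $C_0=\emptyset$. Each segment contains at most one such edge, and contains no edge from a time less than $t$ to a time greater than $t$. There are $r-1$ edges between segments. Hence
$$|C_t|\le2r-1,\qquad |C_{t-1}\cap C_t|\le r-1 .$$

Start with the bag $C_{t-1}$. For each vertex of $e_t$ adjacent to a token of $C_{t-1}$, add that vertex and then delete its adjacent tokens. The bag size never exceeds $2r$. Add the rest of $e_t$ to reach the bag $e_t\cup(C_{t-1}\cap C_t)$, of size at most $2r-1$. The same procedure starting from $C_t$, read backwards, leads from this bag to $C_t$. Concatenating over all $t$ gives a path-decomposition of width at most $2r-1$. Contracting the tokens completes the proof. $\square$

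We next show that widths up to $3r-2=3k+1$ give no better exponent.

**Definition 3.** A matching is *stranded* if the path can be divided into $r$ subpaths, called *strands*, each containing one vertex of every block. For a stranded matching $F$, the graph $\Gamma(F)$ has vertex set $F$. Two blocks are adjacent if they are consecutive, among the blocks of $F$, in some strand.

**Lemma 3.** *Let $K\le3r-2$. If a stranded matching $F$ fits, then $\mathrm{pw}(\Gamma(F))\le30r^2$.*

**Proof:** Assume $|F|\ge2$. Let $G$ consist of the block cliques and the $r$ strands, each reduced to the vertices of $F$. Then $G$ is a minor of $B+F$, and $\Gamma(F)$ is a minor of $G$.

Decompose $G$ as in Proposition 2(3), with bags of size at most $3r-1$. Let $T$ be the subtree spanned by the block leaves. The subtree of every vertex meets $T$, so $T$ is itself a decomposition of $G$, by the Helly property of subtrees.

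Let $T_0$ be the subtree spanned by the leaves of the at most $2r$ blocks that contain an end of a strand. Direct all other edges away from $T_0$. Call a node outside $T_0$ *heavy* if its subtree has at least $3r$ block leaves.

No node $z$ outside $T_0$ has two heavy children. Otherwise, below each of them there is a block avoiding the bag of $z$. Every strand visits both of these blocks, which lie in different child branches at $z$. Each end of the strand lies in the bag of $z$ or in the branch containing $T_0$. The strand must therefore meet the bag before the first visit, between the visits, and after the second. This puts $3r$ vertices in the bag, a contradiction.

Now delete $T$ in rounds, removing at most one path from each component per round. At most $2r$ rounds remove $T_0$, and one more removes all heavy nodes. Each remaining component is a rooted tree with fewer than $3r$ leaves, so $3r-1$ further rounds suffice.

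Restoring a path to a forest increases the bag size of a path-decomposition by at most two. Thus $T$ has a path-decomposition with bags of at most $10r$ nodes. Replacing each node by its own bag gives a path-decomposition of $G$ of width less than $30r^2$. $\square$

The next construction is a signed lexicographic product, as in [8, 10], with the sign patterns repeated at every scale.

**Lemma 4.** *Let $K\le3r-2$ and $m=2^h\ge2$. Some matching of $m$ blocks has no fitting subfamily of size greater than $(4h)^{30r^2}m^{1/2^k}$.*

**Proof:** Let $\sigma(1),\dots,\sigma(h)$ run periodically through the $2^k$ vectors of $\{0,1\}^r$ with first coordinate $0$. Index the blocks by the words $x\in\{0,1\}^h$. In strand $i$, order them lexicographically by
$$(x_1\oplus\sigma_i(1),\ \dots,\ x_h\oplus\sigma_i(h)).$$
For a subfamily $F$, let $F_v$ consist of its words with prefix $v$. These words are consecutive in every strand. So, when nonempty, $\Gamma(F_v)$ is a connected subgraph of $\Gamma(F_u)$ for every prefix $u$ of $v$.

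We need a fact that goes back to Parsons [15]. Suppose a graph has three disjoint connected subgraphs of path-width $w$, any two of which are joined by a path avoiding the third. Then its path-width exceeds $w$. Indeed, in a path-decomposition of width $w$, each subgraph would fill an entire bag. The middle one of these three bags would separate the other two, contradicting the hypothesis.

We prove by induction on $w$ that, if $v$ has length $h-g$ and $\mathrm{pw}(\Gamma(F_v))\le w$, then
$$|F_v|\le(4h)^w\,2^{g/2^k}.\tag{2}$$
For $w=0$, connectedness gives $|F_v|\le1$. So assume the path-width is exactly $w\ge1$. Call a word $u$ with prefix $v$ *critical* if $\mathrm{pw}(\Gamma(F_u))=w$. The critical words form a tree rooted at $v$, and none has length $h$. A *fork* is a word with two critical children.

Suppose a fork $u'$ lies below a fork $u$, and that $\sigma(|u|+1)$ and $\sigma(|u'|+1)$ differ in coordinate $i$. Put $A=F_{u'0}$ and $A'=F_{u'1}$. Let $A''$ be the family of the child of $u$ that is not a prefix of $u'$. Passing from strand $1$ to strand $i$ reverses exactly one of two things: the order of $A$ and $A'$, or the side on which $A''$ lies. Hence $A$ is the middle family in one of these strands, and $A'$ is the middle family in the other. Any two of the three families are then joined in $\Gamma(F_v)$ by a path avoiding the third. This contradicts the fact above.

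All forks therefore have the same vector $\sigma$ as the highest fork, so their lengths are congruent modulo $2^k$. Consequently there are at most $2\cdot2^{j/2^k}$ critical words $j$ levels below $v$. Every word of $F_v$ extends a noncritical child of a critical word. By induction,
$$|F_v|\le\sum_{j=0}^{g-1}4\cdot2^{j/2^k}(4h)^{w-1}2^{(g-j-1)/2^k}\le(4h)^w2^{g/2^k}.$$
This proves (2). Apply it to the empty prefix and use Lemma 3. $\square$

### 4.3 Width at least $3k+2$

Bags of size $3r$ allow the branching that was excluded in Lemma 3. The next proof combines median splitting with a refinement step similar to [10, Proposition 3.3].

**Lemma 5.** *Let $K\ge3r-1$. Every matching of $m$ blocks has a fitting subfamily of size at least $4^{-r}m^{1/r}$.*

**Proof:** Insert a *spare* vertex between any two consecutive vertices and at both ends of the path. A *$j$-frame* consists of $j$ edge-disjoint subpaths with spare ends. A block *spans* the frame if it lies in the union of these subpaths and meets each of them.

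We claim the following for $1\le j\le r$ and $h\ge0$. Suppose a set $E$ of $2^{rh+2r(r-j)}$ blocks spans a $j$-frame. Then the frame, together with some $2^h$ of these blocks, has a decomposition with bags of size at most $3r$, one of which contains all ends of the frame.

We use induction on $h+r-j$. If $h=0$, put one block and all the ends in a bag, and attach the remaining pieces of path with bags of size three. Now let $h\ge1$. A block *straddles* a spare vertex of a subpath if it has vertices on both sides of it within that subpath.

If some spare vertex is straddled by at least $2^{-2r}|E|$ blocks, then $j<r$. Cutting there gives a $(j+1)$-frame spanned by those blocks, and induction applies.

Otherwise, represent each block in each subpath by its leftmost vertex there. Cut the first subpath at a spare vertex with half of the representatives on each side. This gives two sets $A,A'$ of blocks. In each further subpath, move a cut from left to right until one of $A,A'$ has half of its representatives on the left. Keep that half, and keep half of the other set, chosen from the right. After all $j$ cuts, $|A|=|A'|=2^{-j}|E|$.

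Discard the blocks that straddle a cut. There are none if $j=r$, and at most $j2^{-2r}|E|\le2^{-r}|E|$ if $j<r$. In both cases at least $2^{-r}|E|$ blocks remain in each set. The two sets span $j$-frames that use opposite sides of every cut. Apply induction to both with $h-1$. Join the resulting decompositions through a bag containing the old ends and the $j$ cuts. This bag has at most $3j\le3r$ vertices, which proves the claim.

Take the whole path as a $1$-frame and $h$ as large as possible. If $m<2^{2r(r-1)}$, a single block suffices. $\square$

**Lemma 6.** *For every fixed $K$, some matching of $m$ blocks has only fitting subfamilies of size $O(m^{1/r})$.*

**Proof:** We use a random ordered matching, as in [8]. Fix $m$ disjoint $r$-sets and order their vertices uniformly at random. Consider $t$ of the blocks, on $N=rt>K$ vertices.

There are $\binom NK(K(N-K)+1)^{N-K-2}\le(KN)^N$ labeled $K$-trees on these vertices [16]. Each has at most $KN$ edges. It therefore contains at most $2\cdot4^{KN}$ pairs consisting of a directed Hamiltonian path and a partition into $r$-cliques. The total number of pairs consisting of an order and a partition into $r$-sets is $N!^2/(t!\,r!^t)$. By symmetry, the chosen blocks fit with probability at most
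$$\frac{2\,(4^KKN)^N\,t!\,r!^t}{N!^2}\le\frac{C^t\,t!}{(rt)!}$$
for a constant $C$. The expected number of fitting subfamilies of size $t$ is thus at most $(Cm)^t/(rt)!$. This is less than $1$ once $t$ exceeds a sufficiently large constant times $m^{1/r}$. $\square$

**Theorem 1.** *Let $B$ be a path on $n$ vertices.*

(1) *If $\max\{k,2\}\le K\le2k$, then $\rho_{k,K}(B)=\Theta(1/n)$.*

(2) *If $2k+1\le K\le3k+1$, then $\rho_{k,K}(B)$ is $\Omega(n^{-1+2^{-k}})$ and is at most $n^{-1+2^{-k}}(\log n)^{O(1)}$.*

(3) *If $K\ge3k+2$, then $\rho_{k,K}(B)=\Theta(n^{-k/(k+1)})$.*

**Proof:** For the lower bounds, apply Propositions 1(1) and 2(1) with Proposition 2(2), Lemma 2 and Lemma 5, respectively. For the upper bounds, apply Proposition 1(2) with Lemmas 1, 4 and 6, taking $m$ to be the largest power of two with $rm\le n$. $\square$

For $k=1$, Lemmas 2 and 6 give $\Theta(n^{-1/2})$ for every $K\ge3$. For $k\ge2$ the three exponents are distinct. Equation (1) and Lemma 1 also give an additive form of part (1).

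**Corollary 1.** *Some distribution $P$ on $n$ binary variables is exactly a Markov $k$-tree, yet every $K$-tree $G$ with $K\le2k$ that retains the designated Hamiltonian path satisfies*
$$D_{KL}(P\,\|\,P_G)\ge\lfloor n/(k+1)\rfloor-4(k+1)^2 .$$

## 5 Spanning tree-retaining $K$-trees

The proof of Lemma 5 halves a set of path vertices exactly, using a single cut. In a tree this is generally impossible. We show that the resulting loss in the exponent vanishes as $K$ grows, but can be positive for every $K$.

### 5.1 Decomposition into cells

**Definition 4.** In a tree of maximum degree three, a *cell* is a subtree joined to the rest of the tree by at most three edges. The ends of those edges inside the cell are its *ports*.

**Lemma 7.** *A cell with $t\ge2$ marked nodes can be partitioned into at most seven cells, each with at most $t/2$ marked nodes.*

**Proof:** Make a centroid of the marks into a one-node cell. Each of the at most three remaining components has at most four boundary edges. If it has four, then some inner edge separates them two from two, because the maximum degree is three. Deleting that edge gives two cells. $\square$

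**Lemma 8.** *Let $q\ge4r$ be an integer, $L=13rq$ and $K\ge3L$. Every matching of $m$ blocks on a tree $B$ of maximum degree three has a fitting subfamily of size $\Omega(m^\alpha)$, where*
$$\alpha=\frac{\log\big(q/(2r)\big)}{\log(2L^r)}.$$

**Proof:** Suppose a set $E$ of at least $(2L^r)^h$ blocks lies in the union $U$ of at most $r$ disjoint cells. We find $F\subseteq E$ with $|F|\ge(q/(2r))^h$, and a decomposition of $B[U]+F$ with bags of size at most $3L$, one of which contains all ports. The lemma is the case in which $U$ is the whole tree.

If $h=0$, add the ports and one block to every bag of a width-one decomposition of the forest $B[U]$.

If $h\ge1$, mark the $r|E|$ vertices of the blocks. Split cells by Lemma 7 until each has at most $|E|/q$ marks. For $i\ge0$, the split cells whose number of marks lies in $(2^i|E|/q,\,2^{i+1}|E|/q]$ are pairwise disjoint, so there are at most $rq/2^i$ of them. Hence there are at most $2rq$ splits, and at most $r+12rq\le L$ final cells.

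The *type* of a block is the set of final cells that it meets. There are at most $L^r$ types. Call a type *frequent* if at least $|E|/(2L^r)$ blocks have it. At least half of the blocks have frequent types.

Choose a maximal collection of pairwise disjoint frequent types, say $g$ of them. Their at most $rg$ cells meet every block of frequent type. Thus $rg|E|/q\ge|E|/2$, and $g\ge q/(2r)$.

Apply induction to each chosen type. Attach the resulting decompositions to one bag containing the at most $3L$ ports of all final cells. This bag includes the original ports and covers all edges between final cells. Attach each unused cell by a width-one decomposition with its ports added to every bag. $\square$

**Theorem 2.**

(1) *There are constants $C,K_0$, depending only on $k$, such that for $K\ge K_0$ every tree $B$ on $n$ vertices satisfies*
$$\rho_{k,K}(B)=\Omega\big(n^{-k/(k+1)-C/\log K}\big).$$

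(2) *For fixed $d$ and $K$, every tree $B$ on $n$ vertices with maximum degree at most $d$ satisfies $\rho_{k,K}(B)=O(n^{-k/(k+1)})$.*

**Proof:** (1) Take $q=\lfloor K/(39r)\rfloor$ in Lemma 8. Then $1/r-C/\log K\le\alpha<1/r$, and Propositions 1(1) and 2(1) apply.

(2) A depth-first walk around $B$, without its final return to the root, visits each vertex at most $d$ times. Let $B'$ be the path through the vertices in order of first visit. In a decomposition of $B+F$, replace each vertex by all its visits. This decomposes the path of visits together with the blocks placed on first visits. Contracting the later visits gives
$$\mathrm{tw}(B'+F)+1\le d\,\big(\mathrm{tw}(B+F)+1\big).$$
Apply Lemma 6 to $B'$ with width $d(K+1)-1$, and then apply Proposition 1(2) to $B$. $\square$

### 5.2 Non-attainment of the limiting exponent

We now show that the correction to the exponent in Theorem 2(1) cannot be removed. The obstruction is the incompatibility of powers of two and three. A similar arithmetic obstruction is known for Lipschitz equivalence of Cantor sets [17].

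**Definition 5.** Let $T_1$ be the smallest complete ternary tree with at least $m$ leaves. Let $T_2,\dots,T_r$ be copies of the smallest complete binary tree with at least $m$ leaves. The tree $B_m$ is obtained by joining their roots by a path, in this order.

The tree $B_m$ has maximum degree four and $n=\Theta(m)$ vertices. For a vertex set $U$, let $\mu_i(U)$ be the fraction of the leaves of $T_i$ that lie in $U$, and put $\mathrm{vol}(U)=\prod_i\mu_i(U)$. Call $U$ a *region* if at most $b=12(K+1)$ edges of $B_m$ leave it. In this subsection every block consists of one leaf from each $T_i$.

**Lemma 9.** *Let $s=\lceil\log m\rceil$. For large $m$, there is a matching of $m$ blocks such that every region containing at least $s$ blocks has volume greater than $1/m$.*

**Proof:** Assign leaves to the blocks by independent uniformly random injections, one for each $T_i$. A given set of $s$ blocks lies in $U$ with probability at most $\mathrm{vol}(U)^s$. So a region of volume at most $1/m$ contains $s$ blocks with probability at most $\binom ms m^{-s}\le1/s!$. A region is determined up to complement by its boundary edges, so there are $O(m^b)$ regions. Since $s!$ grows faster than every power of $m$, a union bound completes the proof. $\square$

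Let $F$ be a fitting matching, and let $T$ be a decomposition tree for $B_m+F$ as in Proposition 2(3). Map the vertices of each block of $F$ to its block leaf. Map every other vertex to any node whose bag contains it. For a cell $Z$ of $T$, let $U(Z)$ be the set of vertices mapped into $Z$.

If an edge of $B_m$ leaves $U(Z)$, one of its ends lies in both bags of a boundary edge of $Z$. There are at most $3(K+1)$ such vertices, each of degree at most four. Hence $U(Z)$ is a region.

Write $\mu_i(Z)$ and $\mathrm{vol}(Z)$ for the values on $U(Z)$, and $t(Z)$ for the number of block leaves in $Z$. When $t(Z)\ge1$, define the *density*
$$\mathrm{den}(Z)=t(Z)/\mathrm{vol}(Z)^{1/r}.$$

**Lemma 10.** *There is an integer $\nu\ge2$, depending only on $k$ and $K$, such that every cell $Z$ with $t(Z)\ge\nu$ contains a cell $Y$ with*
$$t(Y)\ge t(Z)/\nu\qquad\text{and}\qquad\mathrm{den}(Y)\ge(1+1/\nu)\,\mathrm{den}(Z).$$

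**Proof:** Suppose that for every $\nu$ there is a counterexample $Z_\nu$, with its own $m$, $F$ and $T$. Mark the block leaves and split $Z_\nu$ by Lemma 7. Then split the new piece with the most marks, and continue in this way. For fixed $\ell$ and large $\nu$, we can make $\ell$ splits. They partition $Z_\nu$ into at most $6\ell+1$ cells. The heaviest piece $Z_\nu^\ell$ of the last split has a fraction between $7^{-\ell}$ and $2^{-\ell}$ of the marks.

Number the pieces and pass to a diagonal subsequence. We may assume that, for each $\ell$, the number of pieces is eventually constant, and that for every piece $Y$ we have limits
$$t(Y)/t(Z_\nu)\to p(Y),\qquad \mu_i(Y)/\mu_i(Z_\nu)\to a_i(Y).$$
Then
$$p(Y)\le\Big(\prod_i a_i(Y)\Big)^{1/r}\le\frac1r\sum_i a_i(Y).$$
The first inequality is trivial if $p(Y)=0$, and otherwise holds because each $Z_\nu$ is a counterexample. The leftmost and rightmost expressions both sum to $1$ over the partition. So equality holds throughout, and $a_1(Y)=a_2(Y)=p(Y)$. Let $p_\ell\in[7^{-\ell},2^{-\ell}]$ be this common value for $Z_\nu^\ell$.

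On $T_1$, the indicator of a region is a signed sum of at most $b+1$ indicators of rooted subtrees: one for each boundary edge, and possibly one for the root. Thus $\mu_1$ of a region is a sum of at most $b+1$ terms $\pm3^j$ with $j\in\mathbb Z$. Modulo $1$, these terms lie in the compact set $\{0\}\cup\{\pm3^{-j}:j\ge1\}$. Every finite limit of such sums therefore belongs to $\mathbb Z[1/3]$, the rationals whose denominator is a power of three.

For each $\nu$, multiply $\mu_1$ by the power of three that puts $\mu_1(Z_\nu)$ in $[1,3)$. Along a further subsequence, these values converge to some $y\ge1$. The scaled values $\mu_1(Z_\nu^\ell)$ then converge to $yp_\ell$. Hence $y$ and all $yp_\ell$ lie in $\mathbb Z[1/3]$. In the same way, $T_2$ gives $z\ge1$ such that $z$ and all $zp_\ell$ lie in $\mathbb Z[1/2]$.

Let $N$ be the product of the numerators of $y$ and $z$. For every $\ell$,
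$$Np_\ell\in\mathbb Z[1/3]\cap\mathbb Z[1/2]=\mathbb Z .$$
This contradicts $0<p_\ell\le2^{-\ell}$ for large $\ell$. $\square$

**Theorem 3.** *For every $k$ and $K$ there is $\delta>0$ such that $\rho_{k,K}(B_m)=O(n^{-k/(k+1)-\delta})$.*

**Proof:** Let $F$ be a fitting subfamily of the matching in Lemma 9, and suppose $|F|\ge\nu s$. The whole tree $T$ is a cell of density $|F|$. Starting from it, apply Lemma 10 as long as the current cell has at least $\nu s$ block leaves. The density strictly increases, so the process ends.

The final cell $Z$ satisfies $s\le t(Z)<\nu s$. By Lemma 9, its density is less than $\nu s\,m^{1/r}$. At least $\log_\nu\big(|F|/(\nu s)\big)$ steps were taken. With $\varepsilon=\log_\nu(1+1/\nu)>0$, we obtain
$$|F|\Big(\frac{|F|}{\nu s}\Big)^{\varepsilon}\le\nu s\,m^{1/r}.$$
Hence $|F|\le\nu s\,m^{1/(r(1+\varepsilon))}$, and this bound is trivial when $|F|<\nu s$. Since $s=O(\log m)$ and $n=\Theta(m)$, Proposition 1(2) gives the result. $\square$

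One might hope to avoid these losses by choosing the backbone from the data. The most common choice does not avoid them.

**Corollary 2.** *For $k\ge2$, the upper bounds in Theorems 1–3 remain valid if the infimum in Definition 1 is restricted to distributions whose unique Chow–Liu tree is $B$.*

**Proof:** All these bounds come from the parity distributions $P$ of Proposition 1(2). For $r\ge3$, their variables are uniform and pairwise independent. Let $Q$ choose a uniformly random edge of $B$, and then a uniformly random binary vector whose values agree on that edge. Under $(1-\eta)P+\eta Q$ with $0<\eta<1$, two variables have positive mutual information exactly when they are adjacent in $B$. So $B$ is the unique Chow–Liu tree. Let $\eta\to0$ and use the continuity of mutual information. $\square$

### 5.3 Conclusions

We have determined the exponent of the worst-case information cost of retaining a Hamiltonian path, for every pair of widths $k$ and $K\ge\max\{k,2\}$. Doubling the width does not improve the exponent, and no fixed width improves on $3k+2$. Every bounded-degree spanning tree incurs a polynomial loss, and some have a worse exponent than $-k/(k+1)$ at every fixed width. These are worst-case statements, so they leave room for a backbone to cost little when it agrees with the higher-order interactions in the data.

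Two quantitative questions remain. We do not know whether a polylogarithmic factor is needed in Theorem 1(2) when $k\ge2$. Also, the compactness argument in Lemma 10 gives no explicit $\delta$, so the rate at which the exponent for trees approaches its limit is open.
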